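# Order versus Width: Tight Exponents for Arrow Matrix Decompositions of Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An arrow matrix decomposition writes a sparse matrix as a sum of $l$ permuted matrices, each supported on its first $b$ rows and columns and a band of width $b$. It was introduced for distributed sparse matrix multiplication, with guarantees in which the order $l$ grows with the matrix. We determine how the width $b$ scales at every fixed order $l\ge2$. For $n$-vertex graphs that exclude a fixed minor and have maximum degree $\Delta$, width $\Delta^{1+1/(2^{l-1}-1)}$ suffices, up to factors polylogarithmic in $n$. If the degrees are instead bounded by a power law of shape $\alpha>2$, width $n^{\gamma}$ suffices up to such factors, where $1/\gamma=\alpha-1/\bigl((\frac{\alpha-1}{\alpha-2})^{2^{l-1}}-1\bigr)$. Neither exponent can be lowered for all minor-closed classes at once: for every $\varepsilon>0$, we construct graphs of bounded treewidth, with the bound depending on $\varepsilon$, that come within $\varepsilon$ of it.

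## 1 Introduction

Graph neural networks and iterative eigensolvers multiply one sparse matrix by many dense ones. Gianinazzi et al. [8] reduce the communication of this task by writing the sparse matrix as a sum of permuted *arrow matrices*. Two parameters govern their method. The *width* $b$ sets the size of the blocks that processors exchange. The *order* $l$ is the number of summands, and every additional summand requires another redistribution of dense rows.

Their analysis and their experiments treat the order differently. The analysis allows $O(\log n)$ summands. It obtains width $O(r\Delta\sqrt n)$ for $K_r$-minor-free graphs and width about $n^{1/\alpha}$ for trees whose degrees follow a power law of shape $\alpha$. Their lower bound shows that the cost of a linear arrangement must grow linearly in $\Delta$. The experiments use at most four summands. This raises the question of how narrow a decomposition of a given small order can be.

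We answer it at the level of exponents. For $l\ge2$ and $\alpha>2$, define

$$
\beta_l=1+\frac1{2^{l-1}-1},\qquad
\gamma_l(\alpha)=\left(\alpha-\frac{1}{\bigl(\frac{\alpha-1}{\alpha-2}\bigr)^{2^{l-1}}-1}\right)^{-1}.
$$

Every $K_r$-minor-free graph has a decomposition of order $l$ and width $O(r^2\Delta^{\beta_l}\log^7n)$ (Theorem 1). For bounded treewidth and fixed $l$, width $O(\Delta^{\beta_l})$ suffices regardless of $n$ (Theorem 2). Conversely, for fixed $l$ and $\tau$, some graphs of treewidth at most $\tau$ need width $\Omega(\Delta^{\beta_l-1/\tau})$ (Theorem 3). Thus no fixed order gives a width linear in $\Delta$ on all classes of bounded treewidth. For width $\Delta\,(r\log n)^{O(1)}$, the best order that works for all $r$ is $\Theta(\log\log\Delta)$ (Corollary 1).

Under a power law, the first rows and columns of an arrow matrix can absorb the vertices of largest degree. The optimal width then becomes $n^{\gamma_l(\alpha)}$ in the same sense (Theorems 4 and 5). This exponent exceeds $1/\alpha$ at every order and approaches it doubly exponentially fast.

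| Order $l$ | 2 | 3 | 4 | $l\to\infty$ |
|---|---|---|---|---|
| Exponent of $\Delta$ | $2$ | $4/3$ | $8/7$ | $1$ |
| Exponent of $n$, for $\alpha=3$ | $3/8$ | $15/44$ | $255/764$ | $1/3$ |

These are the best exponents that hold for every excluded minor. Our examples approach them as their treewidth grows, and a particular class, such as the planar graphs, may admit smaller ones.

Both results come from one problem about covering nearby pairs of points on a line by $l$ partitions. We solve that problem exactly. We then map minor-free graphs to the line for the upper bounds, and lift the line to a tree for the lower bounds.

## 2 Background

**Graphs.** A graph $G$ has vertex set $V$, $n\ge2$ vertices, $m$ edges, and maximum degree at most $\Delta \geq 2$. For weights $w$ on $V$, we write $w(U)=\sum_{v\in U}w(v)$. Logarithms are in base 2. A graph of treewidth at most $\tau$ is $K_{\tau+2}$-minor-free.

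A graph has *bandwidth* at most $b$ if its vertices can be ordered so that the ends of each edge are at most $b$ positions apart. In that case, at most $2b\rho$ other vertices lie within distance $\rho$ of any vertex. We use the following partial converse.

**Fact 1** (Feige [7]; see also [5, Theorem 12]). *If, for every $\rho\ge1$, every ball of radius $\rho$ has at most $K\rho$ vertices, then the bandwidth is $O(K\log^4n)$.*

Given a linear order on $V$, a vertex $u\le v$ is *strongly $\rho$-reachable* from $v$ if some path of length at most $\rho$ from $v$ to $u$ has all its inner vertices greater than $v$. This includes $u=v$.

**Fact 2** (van den Heuvel et al. [10]). *Let $r\ge4$ and $\rho\ge1$. Every $K_r$-minor-free graph has an order in which at most $\binom{r-1}2(2\rho+1)$ vertices are strongly $\rho$-reachable from each vertex.*

**Matrices.** Let $\mathbf A$ be the adjacency matrix of $G$, with arbitrary nonzero edge weights. A matrix $\mathbf B$ has *arrow-width* at most $b$ if $B_{ij}\neq0$ and $i,j>b$ imply $|i-j|\le b$. We call its first $b$ indices its *head*. A decomposition of order $l$ and width $b$ is an identity

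$$\mathbf A=\sum_{i=1}^l\mathbf P_i\mathbf B_i\mathbf P_i^\top$$

with permutation matrices $\mathbf P_i$ and matrices $\mathbf B_i$ of arrow-width at most $b$. We write $\operatorname{aw}_l(G)$ for the least possible width at order $l$. Two observations translate this into graph terms.

- **(U)** Let $|Z|\le b$. Suppose that $l$ partitions of $V\setminus Z$ are given, that the ends of each edge of $G-Z$ share a class in one of them, and that every class induces a graph of bandwidth at most $b$. Then $\operatorname{aw}_l(G)\le b$. Indeed, put $Z$ in the head of $\mathbf B_1$, assign every edge of $G-Z$ to the first partition that covers it, and lay out the classes of each partition one after another.
- **(L)** If $\operatorname{aw}_l(G)\le b$, then after deleting at most $lb$ head vertices, the edges can be colored with $l$ colors so that each color has bandwidth at most $b$. This holds even if the summands cancel in places, because every edge is a nonzero of some summand.

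## 3 Related Work

**A single arrow.** Distel et al. [5] show that a graph excluding a fixed minor has bandwidth $O(\sqrt n\log^2n)$ after the deletion of $O(\sqrt n\log^2n)$ vertices. In our terms, this settles order one up to logarithmic factors. They sparsify the balls of the graph and then convert low density into low bandwidth. We follow that plan for the classes of our partitions. Lemma 4 is a weighted, single-radius form of their sparsification lemma, with a different proof.

**Small components.** Alon, Ding, Oporowski, and Vertigan [2] color the edges of a graph of treewidth $\tau$ with two colors so that monochromatic components have $O(\tau\Delta^2)$ vertices. Theorem 2 extends this exponent to every number of colors, refining the tree-partition method of Ding and Oporowski [4]. Since minor-free graphs split into two graphs of bounded treewidth [3], the result of [2] gives them width $O_r(\Delta^2)$ at order four. Distel, Kaul, Kaul, and Wood [6] recently proved an $\Omega(\tau\Delta^2)$ lower bound for domino treewidth. That bound concerns a more restrictive structure and does not transfer to edge colorings or to bandwidth.

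**Star forests.** Width $\Delta$ is attainable if the order may depend on the class. Graphs of treewidth $\tau$ are unions of $\tau+1$ star forests, and planar graphs are unions of five [9]. A superlinear lower bound must therefore let the treewidth grow with $l$. Ours is superlinear as soon as $\tau\ge2^{l-1}$.

**Borrowed techniques.** The tensor encoding in Lemma 3 goes back to Lovász, Nešetřil, and Pultr [11] and to Alon's work on covering graphs by equivalence relations [1]. To obtain the exact constant, we add an isotropy bound and a sliding argument. The binary splitting in Lemma 1 is a standard device. The series in Lemma 5 is an instance of Rubio de Francia's iteration [12]. Pigeonhole arguments on closures of trees, as in Lemma 6, are common in clustered coloring [13].

## 4 Covering the Line

Fix $l\ge2$ and put $h=2^{l-1}$, so that $\beta_l=h/(h-1)$. Given $0<q\le1$ and $R>0$, call two points $0\le y\le y'$ *near* if

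$$y'\le R+qy .$$

A *cover* of an interval consists of $l$ partitions of it such that every near pair shares a class in at least one partition. It has *span* $g$ if any two points in a common class differ by less than $g$. Define

$$S=\sum_{i=1}^hq^{-i},\qquad \kappa=\frac S{S-1}\in(1,2].$$

We show that the optimal span is exactly $\kappa R$. For $q=1$, we have $\kappa=\beta_l$.

Both directions use the same map. For $g>R$, let $F(y)=(y+g-R)/q$. Then $F$ is increasing, $F(y)>y$ for $y\ge0$, and

$$y+g=R+qF(y),\qquad F^h(0)=(g-R)S. \tag{1}$$

In particular, $F^h(0)=g$ if $g=\kappa R$, and $F^h(0)<g$ if $g<\kappa R$.

### 4.1 An Optimal Cover

**Lemma 1.** *There are $l$ partitions of the nonnegative integers such that every class lies within $h$ consecutive integers, and any two integers at distance less than $h$ share a class in some partition. The first partition consists of the blocks $\{ah,\dots,ah+h-1\}$.*

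*Proof.* Besides the blocks, take one partition for each $u\in\{1,2,4,\dots,h/2\}$. It cuts the integers into chunks of length $u$, numbered from zero, and merges each odd-numbered chunk $j$ with the even-numbered chunk $j+h/u-1$. Each class lies within $h$ consecutive integers.

Let $i<i'<i+h$ lie in different blocks. Then $i=ah+s$ and $i'=(a+1)h+s'$ with $0\le s'<s<h$. Let $u$ be the value of the highest bit in which $s$ and $s'$ differ. Then $\lfloor i/u\rfloor$ is odd and $\lfloor i'/u\rfloor=\lfloor i/u\rfloor+h/u-1$. So the partition for $u$ covers the pair. ∎

**Lemma 2.** *The interval $[0,\infty)$ has a cover of span $\kappa R$ whose first partition contains the class $[0,\kappa R)$.*

*Proof.* Let $g=\kappa R$ and $c_i=F^i(0)$ for $0\le i\le h$, so that $c_h=g$. Extend this sequence by $c_{i+h}=c_i+g$, and call $[c_i,c_{i+1})$ cell $i$. For all $i$,

$$R+qc_{i+1}\le c_{i+h}.$$

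For $i<h$, equality holds by (1). Increasing $i$ by $h$ adds $qg$ to the left side and $g$ to the right side. Near points therefore lie in cells whose indices differ by less than $h$. Any $h$ consecutive cells form a half-open interval of length $g$, so we may apply Lemma 1 to the cell indices. ∎

### 4.2 No Cover Is Narrower

**Lemma 3.** *If $[0,R+q\kappa R]$ has a cover of span $g$, then $g\ge\kappa R$.*

*Proof.* Suppose that $g<\kappa R$. Increasing $g$ if necessary, assume that $g>R$. Give the classes of each partition distinct real labels, and let $\lambda_c(y)$ be the label of $y$ in partition $c$. Set

$$\phi(y)=\bigotimes_{c=1}^l\bigl(1,\lambda_c(y)\bigr)\in\mathbb R^{2h}.$$

Let $\omega$ be the bilinear form whose matrix is the $l$-th Kronecker power of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. It is nondegenerate, and

$$\omega\bigl(\phi(y),\phi(y')\bigr)=\prod_{c=1}^l\bigl(\lambda_c(y')-\lambda_c(y)\bigr).$$

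This value is zero for near points and nonzero for points at distance at least $g$. Vectors of pairwise near points thus span a subspace contained in its own $\omega$-orthogonal complement. Such a subspace has dimension at most $h$.

Put $t_i=F^i(0)$ and $\eta=g-t_h$, which is positive by (1). All points used below are at most $R+qt_h$ and hence lie in the covered interval. We claim that

$$\phi(y)=\phi(z)\quad\text{whenever } t_{h-1}\le y\le t_h \text{ and } y\le z\le y+\eta. \tag{2}$$

Write $y=F^{h-1}(p_0)$ with $p_0\in[0,t_1]$, and let $p_i=F^i(p_0)$. As a function of $p_0$, the quantity $F^{h-1}(p_0)-qp_0$ has slope $q^{1-h}-q\ge0$. At $p_0=t_1$ it equals $t_h-(g-R)=R-\eta$. Hence $z\le R+qp_0$, and the $h+1$ points $p_0,\dots,p_{h-1},z$ are pairwise near. Their vectors satisfy a nontrivial relation

$$a_0\phi(p_0)+\dots+a_{h-1}\phi(p_{h-1})+a\,\phi(z)=0.$$

For $0\le i\le h-2$, consider the point $e_i=p_i+g=R+qp_{i+1}$. It is at distance $g$ from $p_i$. It is near each of $p_{i+1},\dots,p_{h-1},z$, because these lie in $[p_{i+1},e_i]$. Pairing the relation with $\phi(e_0),\dots,\phi(e_{h-2})$ in turn gives $a_0=\dots=a_{h-2}=0$. So $\phi(y)$ and $\phi(z)$ are parallel. Both have first coordinate 1, which proves (2).

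Applying (2) in steps of length at most $\eta$ gives $\phi(t_{h-1})=\phi(t_h)$. However, the point $t_{h-1}+g=R+qt_h$ is near $t_h$ and at distance $g$ from $t_{h-1}$. This is a contradiction. ∎

## 5 Constructing the Decomposition

We give every vertex a *mass* and use its logarithm as a position on the line. The masses must change slowly along edges, so that adjacent vertices are near. Vertices of similar mass must induce a graph of small bandwidth, so that the classes of a cover are useful. Throughout, $r\ge4$.

### 5.1 Sparsifying Balls

**Lemma 4.** *Let $G$ be $K_r$-minor-free with nonnegative vertex weights $w$. For every integer $\rho\ge1$ and every $t>0$, there is a set $X$ of at most $5r^2\rho\,w(V)/t$ vertices such that every ball of radius $\rho$ in $G-X$ has weight at most $t$.*

*Proof.* By Fact 2, there is an order in which at most $5r^2\rho$ vertices are strongly $4\rho$-reachable from each vertex. Start with $X=\emptyset$ and scan the vertices from greatest to least, skipping those already in $X$. At $v$, let $B_v$ be the ball of radius $2\rho$ around $v$ in the graph induced by $\{u\ge v\}\setminus X$. If $w(B_v)>t$, call $v$ *heavy* and add to $X$ all vertices strongly $4\rho$-reachable from $v$.

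The balls of heavy vertices are disjoint. Otherwise, let $v'<v$ be heavy and $u\in B_v\cap B_{v'}$. Some path of length at most $2\rho$ from $u$ to $v'$ avoids all vertices added at $v$, including $v$ itself. Let $z$ be its first vertex smaller than $v$. The walk from $v$ to $u$ inside $B_v$ and onward to $z$ shows that $z$ is strongly $4\rho$-reachable from $v$. So $z$ was added at $v$, a contradiction. There are therefore at most $w(V)/t$ heavy vertices, which bounds $|X|$.

Finally, let $B$ be a ball of radius $\rho$ in $G-X$, and let $v$ be its least vertex. Then $B\subseteq B_v$. Since $v\notin X$, it was not heavy, so $w(B)\le t$. ∎

### 5.2 Assigning Masses

We would like the sets from Lemma 4 to have large mass, so that they separate the lighter vertices. Raising their masses raises those of their neighbors, which calls for further separators. We make these corrections shrink geometrically and sum them all.

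**Lemma 5.** *Let $G$ be $K_r$-minor-free, let $w_0\colon V\to[1,\infty)$, and put $M=w_0(V)$. There are masses $\mu\ge w_0$ such that:*

- *(a) $\mu(V)\le2M$;*
- *(b) $\mu(v)\ge\mu(u)/(4\deg u)$ for every two adjacent vertices $u,v$;*
- *(c) if $\max_U\mu\le Q\min_U\mu$, then $G[U]$ has bandwidth $O(r^2Q\log^7M)$.*

*Proof.* Let $L=\lceil\log 2M\rceil$ and $P=\{1,2,4,\dots,2^{L-1}\}$. Suppose that $w_j$ is defined. For $\theta,\rho\in P$, apply Lemma 4 to $w_j$ with radius $\rho$ and $t=20r^2L^2\theta\rho$. This gives a set $X_{j,\theta,\rho}$ of at most $w_j(V)/(4L^2\theta)$ vertices. Define

$$w_{j+1}(v)=\sum_{u\sim v}\frac{w_j(u)}{4\deg u}+\sum_{\theta,\rho\in P}\theta\cdot\mathbf 1[v\in X_{j,\theta,\rho}] .$$

Summed over $v$, each of the two terms contributes at most $w_j(V)/4$. Hence $w_j(V)\le M/2^j$, and $\mu=\sum_{j\ge0}w_j$ satisfies (a). Summing the first term over $j$ gives (b).

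For (c), let $a=\min_U\mu\ge1$, and let $B$ be a ball of radius $\rho_0\ge1$ in $G[U]$. Choose powers of two $\theta$ and $\rho$ with $Qa<\theta\le2Qa$ and $\rho_0\le\rho<2\rho_0$. We claim that

$$\mu(B)\le21r^2L^3\theta\rho .$$

If $\theta\notin P$ or $\rho\notin P$, then $\theta\rho\ge2M$, and the claim follows from (a). Otherwise, $U$ avoids every $X_{j,\theta,\rho}$, since the vertices of these sets have mass at least $\theta$. So $B$ lies in a ball of radius $\rho$ of $G-X_{j,\theta,\rho}$, and $w_j(B)\le20r^2L^2\theta\rho$. We use this bound for $j<L$. The terms with $j\ge L$ contribute at most $2M/2^L\le1$ in total, which proves the claim.

Dividing by $a$ gives $|B|\le84r^2L^3Q\rho_0$. Since $n\le M$, Fact 1 yields (c). ∎

### 5.3 Minor-Free Graphs

The communication analysis in [8] also benefits from having most nonzeros in the first matrix. We control this with a parameter $x$.

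**Theorem 1.** *Let $l\ge2$ and $x\ge1$. Every $K_r$-minor-free graph has a decomposition of order $l$ and width*

$$O\bigl(r^2(\Delta^{\beta_l}+x\Delta)\log^7n\bigr)$$

*in which at most $m/x$ edges lie outside the first matrix. The summands are permuted band matrices, and the implied constant is absolute.*

*Proof.* Discard isolated vertices, so that $n\le2m$, and apply Lemma 5 with $w_0=1$. Take $q=1$ and $R=\log4\Delta$, and set

$$Q=2^{\kappa R}=(4\Delta)^{\beta_l},\qquad\theta=\max\{1,4x\Delta/Q\},\qquad y(v)=\max\{0,\log(\mu(v)/\theta)\}.$$

By (b), the positions $y$ of adjacent vertices differ by at most $R$, so they are near. Partition the vertices by their positions, using the cover from Lemma 2.

If a class contains a vertex at position 0, its masses lie in $[1,\theta Q)$. Otherwise, they differ by a factor less than $Q$. By (c), every class induces a graph of bandwidth $O(r^2\theta Q\log^7n)$. Since $\theta Q\le16\Delta^{\beta_l}+4x\Delta$, observation (U) with $Z=\emptyset$ gives the stated width.

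The first partition has a class containing all vertices of mass below $\theta Q$, and $\theta Q\ge4x\Delta$. By (a), at most $n/(2x\Delta)$ vertices lie outside this class. They meet at most $n/(2x)\le m/x$ edges. ∎

A decomposition is *$x$-compacting* [8] if every matrix has at most $1/x$ times as many nonzeros as its predecessor. For $l=2$, Theorem 1 with parameter $x+1$ gives this property. For larger $l$, it controls only the total outside the first matrix.

### 5.4 Bounded Treewidth

For bounded treewidth, we can remove the dependence on $n$ and make every summand block diagonal.

**Theorem 2.** *Let $l\ge2$ and $h=2^{l-1}$. The edges of a graph of treewidth less than $k$ can be colored with $l$ colors so that every monochromatic component has at most $2^{h+2}k\,(2k\Delta+1)^{\beta_l}$ vertices.*

*Proof.* Put $W=2k\Delta$ and $d=(W+1)^{1/(h-1)}$. We use a standard separator property. A graph $C$ of treewidth less than $k$ with weights $w\ge0$ has a set $X$ of at most $2k\,w(C)/W$ vertices such that each component of $C-X$ has weight at most $W$ and at most $2k$ neighbors in $X$. To find $X$, root a tree decomposition. Repeatedly select a lowest node whose subtree holds remaining vertices of total weight above $W$, and discard those vertices. Then close the selected nodes under lowest common ancestors, which at most doubles their number, and take the union of their bags.

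We may assume that $G$ is connected. We assign a time $t(v)$ to each vertex, starting with one vertex at time 0. At step $j\ge1$, each unassigned vertex $v$ has weight

$$w_j(v)=\sum_{u\sim v,\ t(u)<j}d^{\,j-t(u)}.$$

In every component $C$ of the unassigned graph, we give time $j$ to the separator $X$ for $w_j$.

A vertex still unassigned $h-1$ steps after one of its neighbors has weight at least $d^{h-1}>W$, so it enters $X$. Thus every vertex receives a time, and the times of adjacent vertices differ by less than $h$.

Each component $C'$ of $C-X$ satisfies $w_{j+1}(C')\le d(W+2k\Delta)=2dW$. At step 1, the total weight is at most $d\Delta\le2dW$. Moreover,

$$w_{j+1}(C-X)\le d\bigl(w_j(C)+\Delta|X|\bigr)\le2d\,w_j(C).$$

Hence, for $a\ge1$, a component of the graph induced by $\{v:t(v)\ge a\}$ contains at most $2k(2d)^{i+1}$ vertices of time $a+i$. For $a=0$, the same bound follows from the total weight at step 1. Summing over $0\le i<h$, every connected subgraph whose times lie within $h$ consecutive integers has at most $4k(2d)^h$ vertices.

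Apply Lemma 1 to the times, and color each edge by a partition that covers it. Since $d^h=(W+1)^{\beta_l}$, the bound follows. ∎

## 6 Lower Bounds

We lift the line to a tree by treating positions as depths. Fix $l\ge2$ and $0<q\le1$. Choose an integer $\tau\ge1$, set $R=\tau$, and choose integers $d\ge2$ and $D\ge\lfloor\tau+q\kappa\tau\rfloor$. Put

$$s=\lceil\kappa\tau\rceil-1.$$

Let $\Gamma$ be the graph on $\{0,\dots,D\}$ in which $i<j$ are adjacent if $j<\tau+qi+1$. In the complete $d$-ary tree of depth $D$, join each vertex of depth $i$ to all its descendants of depth $j$ whenever $ij$ is an edge of $\Gamma$. Let $G^*$ consist of $d^s$ disjoint copies of the resulting graph.

Every edge spans at most $\tau$ depths. The bags formed by a vertex and its at most $\tau$ closest ancestors show that $G^*$ has treewidth at most $\tau$.

**Lemma 6.** *Every graph $G$ containing $G^*$ satisfies $\operatorname{aw}_l(G)\ge d^s/(2D\,l^{D^3})$.*

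*Proof.* Let $b=\operatorname{aw}_l(G)$. If $lb\ge d^s$, we are done. Otherwise, some copy contains no head vertex. By (L), its edges have an $l$-coloring in which each color has bandwidth at most $b$.

Every root-to-leaf path of the underlying tree induces a copy of $\Gamma$, and hence an edge coloring of $\Gamma$. There are at most $N=l^{D^2}$ such colorings. Label each leaf by its coloring. Working upward, label each inner vertex by the most frequent label among its children. Starting at the root, keep only the children that carry the root's label $\chi$. In the resulting subtree $T$, every inner vertex has at least $d/N$ children, all leaves have depth $D$, and every root-to-leaf path induces $\chi$.

For each color of $\chi$, partition $[0,\tau+q\kappa\tau]$ according to the component of $\lfloor y\rfloor$ in that color. If $y\le y'$ are near, then $\lfloor y\rfloor$ and $\lfloor y'\rfloor$ are equal or adjacent in $\Gamma$. So these partitions form a cover.

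Choose a monochromatic component whose least element $i$ and greatest element $j$ are as far apart as possible. The cover has span $j-i+1$, so Lemma 3 gives $j-i\ge s$.

This component contains a path from $i$ to $j$ with at most $D$ edges, and all its vertices lie in $[i,j]$. Fix a vertex $u$ of $T$ at depth $i$. For each descendant $v$ of $u$ in $T$ at depth $j$, the path lifts to a path of the same color from $u$ to $v$. There are at least $(d/N)^{j-i}\ge d^s/N^D$ such descendants. Since that color has bandwidth at most $b$, their number is at most $2bD$. ∎

**Theorem 3.** *Let $l\ge2$, $\tau\ge1$, and $\Delta\ge3\cdot2^\tau$. There is a graph $G$ with treewidth at most $\tau$, maximum degree at most $\Delta$, and at most $\Delta^5$ vertices such that*

$$\operatorname{aw}_l(G)\ \ge\ \Delta^{(\lceil\beta_l\tau\rceil-1)/\tau}\big/\,l^{O(\tau^3)}.$$

*The implied constant is absolute, and the exponent of $\Delta$ is at least $\beta_l-1/\tau$.*

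*Proof.* Take $G=G^*$ with $q=1$, $D=3\tau$, and $d=\lfloor(\Delta/3)^{1/\tau}\rfloor$. Then $\kappa=\beta_l$ and $s\le2\tau-1$. Degrees are at most $\tau+2d^\tau\le\Delta$, and there are at most $2d^{s+3\tau}\le\Delta^5$ vertices. Since $d\ge\frac12(\Delta/3)^{1/\tau}$, we have $d^s\ge\Delta^{s/\tau}/(9\cdot4^\tau)$. Apply Lemma 6. ∎

For example, two matrices need width $\Omega(\Delta^{3/2})$ on graphs of treewidth two, which are planar. Three matrices need width $\Omega(\Delta^{5/4})$ at treewidth four.

**Corollary 1.** *Order $\log\log\Delta+O(1)$ suffices for width $O(r^2\Delta\log^7n)$ on all $K_r$-minor-free graphs. For every constant $c$ and all large $\Delta$, there are an $r$ and a $K_r$-minor-free graph of maximum degree at most $\Delta$ on which width $\Delta(r\log n)^c$ requires order greater than $\frac15\log\log\Delta$.*

*Proof.* If $h\ge1+\log\Delta$, then $\Delta^{\beta_l}\le2\Delta$, and Theorem 1 gives the first statement.

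For the second, take $l=\lfloor\frac15\log\log\Delta\rfloor+1$ and $\tau=h\le(\log\Delta)^{1/5}$ in Theorem 3. The exponent is $1+1/h$, so the width is at least $\Delta\cdot2^{(1-o(1))(\log\Delta)^{4/5}}$. Here $r=\tau+2$ and $\log n\le5\log\Delta$. ∎

The term $x\Delta$ in Theorem 1 is also necessary up to logarithmic factors, at any order.

**Lemma 7.** *For $\Delta\ge3$ and $x\ge8$, there is a forest of maximum degree $\Delta$ on which every permuted arrow matrix containing all but $m/x$ edges has width $\Omega(x\Delta/\log x)$.*

*Proof.* Let $k=\lfloor\log(x/4)\rfloor$ and $t=2^k-1$, so that $x/16<t\le x/4$. Join a root to the roots of $\Delta$ complete binary trees with $t$ vertices each. Take $2\Delta t$ copies of this tree.

If $b>\Delta t$, we are done. Otherwise, at least half of the copies avoid the head, and one of those loses at most $2\Delta t/x\le\Delta/2$ edges. At least $\Delta/2$ of its branches stay intact. They place $\Delta t/2$ vertices within distance $k$ of the root, so $2bk\ge\Delta t/2$. ∎

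## 7 Pruning in Power Law Graphs

Our upper bounds have not yet used the head. Under a power law, it can absorb the heaviest vertices. Moreover, lighter vertices have smaller degrees, so their edges reach less far along the line. This is the case $q<1$.

Fix $\alpha>2$ and let $q=\frac{\alpha-2}{\alpha-1}$. Then $1-q=\frac1{\alpha-1}$ and $S=(\alpha-1)(q^{-h}-1)$, which gives

$$\gamma:=\gamma_l(\alpha)=\frac{\kappa}{\kappa+\alpha-1}. \tag{3}$$

We measure the degrees by the moment

$$M(G)=\sum_{v\in V}\max\{1,\deg v\}^{\alpha-1}.$$

Suppose that $G$ is *power law bounded*, meaning that $O(nt^{1-\alpha})$ vertices have degree at least $t$, for all $t\ge1$. Summing over dyadic ranges of degrees gives $M(G)=O(n\log n)$. In the truncated Zipf model of [8], the expectation of $M(G)$ is $O(n\log n)$, so $M(G)\le n\log^2n$ with probability $1-o(1)$. In both cases, the following width is $n^\gamma$ up to logarithmic factors for fixed $r$.

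**Theorem 4.** *Let $l\ge2$ and $\alpha>2$. Every $K_r$-minor-free graph $G$ with $M=M(G)$ satisfies*

$$\operatorname{aw}_l(G)=O\bigl(r^2M^{\gamma_l(\alpha)}\log^7M\bigr),$$

*with an absolute implied constant.*

*Proof.* Apply Lemma 5 with $w_0(v)=\max\{1,\deg v\}^{\alpha-1}$. Let $\theta=M^{1-\gamma}$ and $Z=\{v:\mu(v)>\theta\}$. By (a), $|Z|\le2M^\gamma$. Place every other vertex at

$$y(v)=\log(\theta/\mu(v))\ge0.$$

Consider an edge $uv$ of $G-Z$ with $y(u)\le y(v)$. Since $\mu\ge w_0$, we have $\deg u\le\mu(u)^{1-q}$. So (b) gives $\mu(v)\ge\mu(u)^q/4$. Equivalently,

$$y(v)\le R+q\,y(u),\qquad\text{where } R=2+(1-q)\log\theta.$$

Adjacent vertices are therefore near. In the cover from Lemma 2, masses in a common class differ by a factor less than

$$2^{\kappa R}=4^\kappa M^{(1-\gamma)\kappa/(\alpha-1)}\le16M^\gamma,$$

where we used (3). Property (c) and observation (U) complete the proof. ∎

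Because $\gamma_l(\alpha)-1/\alpha=O_\alpha(q^h)$, order $\log\log\log n+O_\alpha(1)$ already gives width $r^2n^{1/\alpha}$ up to logarithmic factors. At a fixed order, the exponent in Theorem 4 cannot be lowered.

**Theorem 5.** *For every $l\ge2$, $\alpha>2$, and $\varepsilon>0$, there is a $\tau$ with the following property. For all large $n$, some $n$-vertex graph $G$ of treewidth at most $\tau$ has at most $nt^{1-\alpha}$ vertices of degree at least $t$, for all $t\ge1$, and satisfies*

$$\operatorname{aw}_l(G)\ge n^{\gamma_l(\alpha)-\varepsilon}.$$

*Proof.* Since $S\ge1/q$, we have $\kappa\le1/(1-q)=\alpha-1$, and hence $\tau+q\kappa\tau\le(\alpha-1)\tau$. We may therefore construct $G^*$ with $D=\lfloor(\alpha-1)\tau\rfloor$.

A vertex of depth $i$ is adjacent to at most $\tau$ ancestors. Its adjacent descendants lie fewer than $\tau+1-i/(\alpha-1)$ levels below it, and this quantity is at least 1. Its degree is thus at most $(\tau+2)\,d^{\,\tau+1-i/(\alpha-1)}$. There are $d^{s+i}$ vertices of depth $i$, so

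$$M(G^*)\le(D+1)(\tau+2)^{\alpha-1}\,d^{\,s+(\alpha-1)(\tau+1)}.$$

Choose the largest $d$ for which the right side is at most $n$. Then $G^*$ has at most $n$ vertices, and we pad it with isolated vertices to obtain $G$. Since $\sum_v(\deg v)^{\alpha-1}\le n$, the degree condition holds. Lemma 6 gives

$$\operatorname{aw}_l(G)=\Omega\Bigl(n^{\,s/(s+(\alpha-1)(\tau+1))}\Bigr),$$

where the constant depends only on $l$, $\alpha$, and $\tau$. As $\tau\to\infty$, we have $s/\tau\to\kappa$, so the exponent tends to $\gamma$ by (3). Fix $\tau$ so that it exceeds $\gamma-\varepsilon$. ∎

## 8 Conclusion

For every fixed order $l\ge2$, we determined the best width exponent that holds across all proper minor-closed classes. It is $\beta_l$ under a maximum degree bound and $\gamma_l(\alpha)$ under a power law bound of shape $\alpha>2$. The lower bounds apply to every decomposition, however it is computed.

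These are worst-case statements about width, and we have optimized neither the logarithmic factors nor the time to construct a decomposition. The exact exponents for individual classes remain open. For planar graphs at order two, our results place the exponent of $\Delta$ between $3/2$ and $2$, up to factors polylogarithmic in $n$.

## References

[1] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6, 1986.

[2] N. Alon, G. Ding, B. Oporowski, and D. Vertigan. Partitioning into graphs with only small components. *J. Combin. Theory Ser. B* 87, 2003.

[3] M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour, and D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. *J. Combin. Theory Ser. B* 91, 2004.

[4] G. Ding and B. Oporowski. Some results on tree decomposition of graphs. *J. Graph Theory* 20, 1995.

[5] M. Distel, V. Dujmović, G. Joret, P. Micek, P. Morin, and D. R. Wood. Planar graphs in blowups of fans. *Advances in Combinatorics*, 2026. arXiv:2407.05936.

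[6] M. Distel, N. Kaul, R. Kaul, and D. R. Wood. Tree-partitions and small-spread tree-decompositions. arXiv:2604.05690, 2026.

[7] U. Feige. Approximating the bandwidth via volume respecting embeddings. *J. Comput. Syst. Sci.* 60, 2000.

[8] L. Gianinazzi et al. Arrow matrix decomposition: A novel approach for communication-efficient sparse matrix multiplication. *PPoPP*, 2024. arXiv:2402.19364.

[9] S. L. Hakimi, J. Mitchem, and E. Schmeichel. Star arboricity of graphs. *Discrete Math.* 149, 1996.

[10] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. *European J. Combin.* 66, 2017.

[11] L. Lovász, J. Nešetřil, and A. Pultr. On a product dimension of graphs. *J. Combin. Theory Ser. B* 29, 1980.

[12] J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.* 106, 1984.

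[13] D. R. Wood. Defective and clustered graph colouring. *Electron. J. Combin.*, Dynamic Survey 23, 2018.
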